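# Existence and Exact Domain of Analyticity of $J_\alpha(X+\sqrt[\alpha]{\eta}\,N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their report [1], Fahs and Abou-Faycal prove that $h(X+\sqrt[\alpha]{\eta}N)$ is differentiable in $\eta>0$ when the real random variable $X$ has a finite logarithmic moment and $N$ is an independent symmetric $\alpha$-stable variable, $0<\alpha<2$. We find the exact hypothesis and the exact regularity, for isotropic $\alpha$-stable noise in any dimension $d$. The entropy is finite if and only if $H(\lfloor X\rfloor)<\infty$. It then extends holomorphically to a sector $|\arg\eta|<\theta_{\alpha,d}$ that does not depend on $X$. Defined through mutual information, its derivative $J_\alpha$ exists and extends to this sector for every $X$. The sector is optimal: for a generic input with finite mean, its boundary is a natural boundary. We characterize the angle through the stable density, and show that it equals $\pi\alpha/(d+\alpha)$ exactly when $2-d\le\alpha\le1$. For fixed $d$ it is asymptotic to $\pi/\ln\frac1{2-\alpha}$ as $\alpha\uparrow2$.

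## I. Main Result

Let $d\ge1$ and $0<\alpha<2$. Let $N$ have characteristic function $e^{-|\xi|^\alpha}$ on $\mathbb R^d$, let $X$ be independent of $N$ with law $\mu$, and put $Y_\eta=X+\sqrt[\alpha]{\eta}N$. The Fisher information of order $\alpha$ is the rate at which entropy grows when stable noise is added [2]. With $N'$ an independent copy of $N$, we write it as
$$
J_\mu(\eta)=J_\alpha(Y_\eta)=\lim_{\epsilon\downarrow0}\frac1\epsilon\, I\big(N';\,Y_\eta+\sqrt[\alpha]{\epsilon}N'\big).
$$
When $h(Y_\eta)$ is finite, this mutual information equals $h(Y_{\eta+\epsilon})-h(Y_\eta)$, so the definition agrees with that of [1], [2].

The density of $\sqrt[\alpha]{\eta}N$ extends to complex dispersions by
$$
p_z(x)=(2\pi)^{-d}\int e^{ix\cdot\xi-z|\xi|^\alpha}\,d\xi,\qquad \operatorname{Re}z>0 .
$$
Let $K_z\subset\mathbb C$ be the closed convex hull of $\{p_z(x)/p_1(x):x\in\mathbb R^d\}$. Define
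$$
\theta=\theta_{\alpha,d}=\inf\{\varphi\in[0,\pi/2):\ 0\in K_{e^{i\varphi}}\},\qquad \Sigma=\{z\ne0:\ |\arg z|<\theta\},
$$
with $\theta=\pi/2$ if there is no such $\varphi$. We write $\lfloor X\rfloor$ for the coordinatewise integer part and $H$ for discrete entropy.

**Theorem 1.** *We have $\theta>0$, and the following hold for every law $\mu$ on $\mathbb R^d$.*

*(a) $J_\mu(\eta)$ exists for all $\eta>0$ and extends holomorphically to $\Sigma$. For $0<\varphi<\theta$,*
$$
|J_\mu(z)|\le C(\alpha,d,\varphi)/|z|\qquad\text{when }|\arg z|\le\varphi .
$$

*(b) If $H(\lfloor X\rfloor)<\infty$, then $h(Y_\eta)$ is finite and extends holomorphically to $\Sigma$, with derivative $J_\mu$. Otherwise $h(Y_\eta)=+\infty$ for every $\eta>0$.*

**Theorem 2.** *(a) $\theta\le\pi\alpha/(d+\alpha)$, with equality if and only if $2-d\le\alpha\le1$. If $d=1$ and $\alpha<1$, then $\theta\ge\pi\alpha/2$.*

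*(b) $\theta=\pi/2$ if and only if $d=\alpha=1$.*

*(c) For fixed $d$, $\ \theta_{\alpha,d}\,\ln\frac1{2-\alpha}\to\pi$ as $\alpha\uparrow2$.*

Let $\mathcal P_1$ be the set of laws with finite mean, with the complete metric $\int(1+|x|)\,d|\mu-\mu'|$.

**Theorem 3.** *For all $\mu$ in a dense $G_\delta$ subset of $\mathcal P_1$, neither $J_\mu$ nor the entropy continues holomorphically across any point of $\partial\Sigma$. For such $\mu$, the Taylor series of $h(Y_\eta)$ at each $\eta>0$ has radius of convergence exactly $\eta\sin\theta$.*

The theorem of [1] gives one derivative, for $d=1$ and $\mathrm E\ln(1+|X|)<\infty$. That hypothesis is strictly stronger than $H(\lfloor X\rfloor)<\infty$: take $X=2^{2^k}$ with probability $2^{-k}$, $k\ge1$. Theorems 1 and 3 hold for all $0<\alpha<2$ and all $d$, although we obtain a closed form for $\theta$ only when $2-d\le\alpha\le1$.

For Gaussian noise, differentiability was proved by Barron under finite variance [3] and is now known without moment assumptions [4]. The condition $H(\lfloor X\rfloor)<\infty$ characterizes finite mutual information in the Gaussian channel [5]. Guo, Wu, Shamai and Verdú [6] prove that the Gaussian MMSE is smooth for every input, and analytic when a complexified output density satisfies lower bounds. We use their idea of complexifying the density, and show that for stable noise a suitable lower bound holds for every input. Time analyticity of the fractional heat equation and complex-time kernel estimates are studied in [7], [8]. For the entropy one must also locate the zeros of the solution, and these determine $\theta$.

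Below, $\ln$ is the principal logarithm, $\psi(\zeta)=\zeta\ln\zeta$ with $\psi(0)=0$, and $w(x)=(1+|x|)^{-d-\alpha}$. All measures are nonnegative. Unless stated otherwise, estimates are uniform for $z$ in a compact subset of the domain considered, and their constants may depend on that subset.

The proofs rest on four lemmas. The first is the complex form of the classical tail expansion (see [8], [9]).

**Lemma 1.** *For $\operatorname{Re}z>0$, $n\ge1$ and $x\neq0$,*
$$
p_z(x)=\sum_{k=1}^{n-1}c_kz^k|x|^{-d-k\alpha}+O(|x|^{-d-n\alpha}),\qquad c_k=\frac{(-1)^k2^{k\alpha}\,\Gamma(\frac{d+k\alpha}2)}{k!\,\pi^{d/2}\,\Gamma(-\frac{k\alpha}2)}. \tag{1}
$$
*Here $c_1>0$, $c_2$ has the sign of $\alpha-1$, and $c_3\ne0$ when $\alpha=1$.*

**Lemma 2.** *We have $\theta>0$. For $z\in\Sigma$, let $\mathcal C_z$ be the closed convex cone generated by $K_z$.*

*(i) $\mathcal C_z$ contains $z$ and the positive axis. Its opening is less than $\pi$, locally uniformly in $z$. For every nonzero finite measure $\mu$ and every $y$, we have $p_z*\mu(y)\in\mathcal C_z\setminus\{0\}$ and*
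$$
|\ln (p_z*\mu)(y)-\ln (p_1*\mu)(y)|\le C, \tag{2}
$$
*with $C$ independent of $\mu$ and $y$.*

*(ii) There is an interval $[a,b]\supset[-d\theta/\alpha,\theta]$ of length at most $\pi$ that contains the arguments of all nonzero points of $\mathcal C_z$ whenever $0\le\arg z<\theta$. Thus $[a,b]\subset(-\pi,\pi)$, and with $\omega=e^{-i(a+b)/2}$,*
$$
\operatorname{Re}(\omega p_z(x))\ge0,\qquad \operatorname{Re}(\omega z)\ge0\qquad(0\le\arg z<\theta,\ x\in\mathbb R^d). \tag{3}
$$

The last two lemmas serve Theorem 3. By (1), a large and distant mass produces an almost constant background $cz$. We therefore consider *pairs* $(c,\nu)$, where $c\ge0$ and $\nu$ is a nonzero finite measure with compact support, and set
$$
\Phi(z)=\int\big[\psi(cz+p_z*\nu(y))-\psi(cz)\big]\,dy,\qquad z\in\Sigma .
$$
Lemmas 1 and 2 show that the integrand is $O(w(y)\ln(2+|y|))$, so $\Phi$ is holomorphic.

**Lemma 3.** *For each $z_0\ne0$ with $\arg z_0=\theta$, there is a pair whose function $\Phi$ does not continue holomorphically across $z_0$.*

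**Lemma 4.** *Fix a pair $(c,\nu)$, a compactly supported law $\mu_0$ and a unit vector $e_1$. Put*
$$
M_R=\frac c{c_1}R^{d+\alpha}+R^{d+\alpha/2},\qquad W_R(z,y)=M_R\,(p_z*\mu_0)(y+Re_1),
$$
$$
\Phi_R(z)=\int\big[\psi(W_R+p_z*\nu)-\psi(W_R)\big]\,dy .
$$
*Then $\Phi_R=\Phi+O(R^{-\gamma})$ as $R\to\infty$ on every compact subset of $\Sigma$, where $\gamma=\alpha^2/(32d)$.*

### Proof of Lemma 1

We use a standard estimate. Suppose that $f$ is smooth away from $0$ and that $|\partial^\beta f(\xi)|\le A|\xi|^{s-|\beta|}$ for $|\beta|\le m$, where $s>0$ and $m>d+s$. Then its inverse Fourier transform satisfies
$$
|\check f(x)|\le CA|x|^{-d-s},\qquad x\ne0. \tag{4}
$$
Indeed, split $f$ by a smooth dyadic partition of unity. Integration by parts bounds the transform of the piece at $|\xi|\asymp2^j$ by $CA2^{j(d+s)}\min\{1,(2^j|x|)^{-m}\}$. Summing over $j\in\mathbb Z$ gives (4).

Apply (4) with $s=n\alpha$ to $f=e^{-z|\xi|^\alpha}-\sum_{k=0}^{n-1}(-z|\xi|^\alpha)^k/k!$. Away from the origin, the inverse transform of $|\xi|^t$ is
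$$
\frac{2^t\,\Gamma((d+t)/2)}{\pi^{d/2}\,\Gamma(-t/2)}\,|x|^{-d-t},
$$
which vanishes when $t$ is an even integer. This gives (1). The signs follow from those of $1/\Gamma$. ∎

We record some consequences. First, $|p_z|\le Cw$. The density $p_1$ is a Gaussian mixture, hence positive, so $p_1\asymp w$. Also $p_z(x)/p_1(x)\to z$ as $|x|\to\infty$. Finally, the Fourier integral shows that $p_z$ is smooth and radial, and that
$$
p_{tz}(x)=t^{-d/\alpha}p_z(t^{-1/\alpha}x)\qquad(t>0), \tag{5}
$$
$$
p_z(x)=p_1(0)\,z^{-d/\alpha}\big(1-\kappa z^{-2/\alpha}|x|^2+O(|x|^4)\big)\qquad(x\to0), \tag{6}
$$
for some $\kappa>0$. By (5) and holomorphy in $z$, the function $p_z(x)$ is real analytic in $x\neq0$.

### Proof of Lemma 2

The ratio $p_z(x)/p_1(x)$ is jointly continuous in $z$ and $x\in\mathbb R^d\cup\{\infty\}$, with value $z$ at infinity. So $K_z$ is the convex hull of a compact set and depends continuously on $z$. Moreover, $0\in K_z$ if and only if
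$$
cz+\sum_j\lambda_jp_z(x_j)=0 \tag{7}
$$
for some $c\ge0$ and some nonempty finite family of points $x_j$ and weights $\lambda_j>0$. By (5) and conjugation, this condition depends only on $|\arg z|$.

Since $K_1=\{1\}$, we get $\theta>0$, and $0\notin K_z$ on $\Sigma$. If $\theta<\pi/2$, continuity also shows that (7) has a solution when $\arg z=\theta$.

On $\Sigma\times(\mathbb R^d\cup\{\infty\})$, let $u(z,x)$ be the continuous argument of the ratio that vanishes for $z>0$. By (5), the range of $u(z,\cdot)$ is an interval $[a_\varphi,b_\varphi]$ depending only on $\varphi=\arg z$. Its endpoints are continuous in $\varphi$. Its length is less than $\pi$, because $K_z$ is compact, convex and misses $0$. It contains
$$
u(z,0)=-d\varphi/\alpha\qquad\text{and}\qquad u(z,\infty)=\varphi,
$$
and hence $0$. This proves the claims about $\mathcal C_z$. The quotient $p_z*\mu(y)/p_1*\mu(y)$ is an average of values of $p_z/p_1$, so it lies in $K_z$. This completes (i).

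Now fix $x\in\mathbb R^d$ and $0<\varphi<\theta$. The function $u(\cdot,x)$ is bounded and harmonic on the sector $0\le\arg z\le\varphi$. On both edges its values lie in $[a_\varphi,b_\varphi]$. By the Phragmén–Lindelöf principle the same holds inside. The intervals $[a_\varphi,b_\varphi]$ therefore increase with $\varphi\in[0,\theta)$. The closure of their union is the interval required in (ii). ∎

### Proof of Theorem 1

Put $q_z=p_z*\mu$. We have $w(x+u)\ge w(x)w(u)$ and $p_1\asymp w$. Hence $q_1(x+u)\ge C^{-1}w(u)q_1(x)$, and likewise with $x$ and $x+u$ exchanged. Together with (2), this gives
$$
|\ln q_z(x+u)-\ln q_1(x)|\le C\ln(2+|u|), \tag{8}
$$
with $C$ independent of $\mu$. Since $|p_z|\le Cw$, the function
$$
G_\mu(z)=-\iint p_z(u)\big[\ln q_z(x+u)-\ln q_1(x)\big]\,du\,\mu(dx) \tag{9}
$$
is holomorphic on $\Sigma$ and locally bounded, uniformly in $\mu$. For real $\eta$,
$$
G_\mu(\eta)=\mathrm E\big[\ln q_1(X)-\ln q_\eta(Y_\eta)\big], \tag{10}
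$$
and this expectation converges absolutely.

Let $Y'=Y_\eta+\sqrt[\alpha]{\epsilon}N'$. Then $(X,Y')$ has the law of $(X,Y_{\eta+\epsilon})$. The information density of $(N',Y')$ is $\ln q_\eta(Y_\eta)-\ln q_{\eta+\epsilon}(Y')$. So (10) yields
$$
I(N';Y')=G_\mu(\eta+\epsilon)-G_\mu(\eta),
$$
and $J_\mu=G_\mu'$.

Cauchy's estimate bounds $J_\mu$ on the arc $|z|=1$, $|\arg z|\le\varphi$, uniformly in $\mu$. By scaling, $J_\mu(tz)=t^{-1}J_{\mu_t}(z)$, where $\mu_t$ is the law of $t^{-1/\alpha}X$. This proves (a).

For (b), equation (10) gives
$$
h(Y_\eta)=G_\mu(\eta)+\mathrm E[-\ln q_1(X)].
$$
The last term does not depend on $\eta$, and it lies in $(-\infty,+\infty]$ because $q_1$ is bounded. It remains to compare it with $H(\lfloor X\rfloor)$.

For $k\in\mathbb Z^d$, let $P_k=\Pr(\lfloor X\rfloor=k)$ and $P'_k=\Pr(\lfloor Y_1\rfloor=k)$. On the cube $k+[0,1)^d$,
$$
C^{-1}P_k\le q_1(x)\le CP'_k .
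$$
The lower bound follows from the positivity of $p_1$, and the upper bound from (8). Summing the inequality $-P_k\ln P'_k\ge-P_k\ln P_k+P_k-P'_k$ over $k$, we obtain
$$
H(\lfloor X\rfloor)-\ln C\le \mathrm E[-\ln q_1(X)]\le H(\lfloor X\rfloor)+\ln C .
$$
This proves (b). ∎

### Proof of Theorem 2

Lemma 2(ii) gives $\theta(1+d/\alpha)\le\pi$, which is the upper bound in (a).

*Lower bound for $\alpha\le1$.* A density $f$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $s>0$, the product $f(st)f(s/t)$ is a completely monotone function of $t+1/t$. We use two published results.

- The density $g$ with Laplace transform $e^{-\lambda^{\alpha/2}}$ is HCM when $\alpha\le1$ (Bosch and Simon [10]).
- A variable $V$ with an HCM density is a generalized gamma convolution (Bondesson [11, Ch. 5]). That is, for some $v_0\ge0$ and some measure $U$ on $(0,\infty)$,
$$
\mathrm Ee^{-sV}=\exp\Big(-v_0s-\int\ln(1+s/t)\,U(dt)\Big),\qquad s\ge0.
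$$

By subordination,
$$
p_1(x)=\int_0^\infty(4\pi s)^{-d/2}e^{-|x|^2/(4s)}g(s)\,ds=p_1(0)\,\mathrm Ee^{-|x|^2V},
$$
where $V$ has density proportional to $v^{d/2-2}g(1/(4v))$. This density is HCM, directly from the definition. Since $p_1\asymp w$, we must have $v_0=0$. Dividing the exponent by $\ln s$ and letting $s\to\infty$, Fatou's lemma gives $U((0,\infty))\le(d+\alpha)/2$.

By (5) and analytic continuation, for $|\arg z|<\pi\alpha/2$,
$$
p_z(x)=p_1(0)\,z^{-d/\alpha}\exp\Big(-\int\ln\big(1+z^{-2/\alpha}|x|^2/t\big)\,U(dt)\Big).
$$
If $\arg z=\varphi\ge0$, each logarithm has imaginary part in $[-2\varphi/\alpha,0]$. So $p_z(x)$ is nonzero and has an argument in $[-d\varphi/\alpha,\varphi]$. When this interval is shorter than $\pi$, equation (7) has no solution. Therefore
$$
\theta\ge\min\Big\{\frac{\pi\alpha}2,\frac{\pi\alpha}{d+\alpha}\Big\}\qquad(\alpha\le1).
$$
This proves the last claim of (a) and the "if" parts of (a) and (b).

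*Necessity in (b).* If $\theta=\pi/2$, the upper bound forces $d=1$ and $\alpha\ge1$. By (3), $\operatorname{Re}(\omega e^{-z|\xi|^\alpha})$ is the Fourier transform of a nonnegative integrable function. Letting $z\to i$ shows that $\operatorname{Re}(\omega e^{-i|\xi|^\alpha})$ is positive definite. Its maximum, which is $1$, must be attained at $0$. Hence $\omega=1$, and $\cos|\xi|^\alpha$ is a characteristic function. A nonconstant characteristic function cannot be $1+o(\xi^2)$ at $0$, so $\alpha=1$.

*Necessity in (a).* Suppose $\theta=\pi\alpha/(d+\alpha)$ and $(d,\alpha)\ne(1,1)$. Then $\theta<\pi/2$ by (b), and $[a,b]=[-d\theta/\alpha,\theta]$. At $z=e^{i\theta}$, equations (6) and (1) give
$$
\arg p_z(x)=a+\kappa\sin\Big(\frac{2\pi}{d+\alpha}\Big)|x|^2+O(|x|^4)\qquad(x\to0),
$$
$$
\arg p_z(x)=b+\frac{c_2}{c_1}\sin\theta\,|x|^{-\alpha}+O(|x|^{-2\alpha})\qquad(|x|\to\infty).
$$
By Lemma 2(ii) and continuity, these arguments lie in $[a,b]$. The first formula then forces $d+\alpha\ge2$. The second forces $c_2\le0$, that is, $\alpha\le1$.

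*Proof of (c).* Put $\epsilon=2-\alpha$, $L=\ln(1/\epsilon)$ and $z=e^{ik/L}$ with $0\le k\le4$. In this part, all estimates are uniform in $k$ as $\epsilon\to0$. Let $g_z(x)=(4\pi z)^{-d/2}e^{-|x|^2/(4z)}$. Differentiating the Fourier integral in $\alpha$ gives $|p_z-g_z|\le C\epsilon$.

For a sharper bound in the tail, let $f_t=e^{-z|\xi|^t}-1+z|\xi|^t$. Then
$$
\partial_tf_t=z|\xi|^t\ln|\xi|\,\big(1-e^{-z|\xi|^t}\big).
$$
For $7/4\le t\le2$, this function satisfies the hypothesis of (4) with $s=3$ and a uniform constant. So (4) applies to $f_\alpha-f_2$ with $A=C\epsilon$. Since $c_1\asymp\epsilon$, we get
$$
p_z(x)-g_z(x)=c_1z|x|^{-d-\alpha}\big(1+O(1/|x|)\big),\qquad|x|\ge1. \tag{11}
$$

Fix $0<\delta<1$. For $|x|^2\le4(1+\delta)L$, the continuous argument of $g_z(x)$ is $k|x|^2/(4L)+o(1)$. We consider three ranges.

1. If $|x|^2\le4(1-\delta)L$, then $p_z=g_z(1+O(\epsilon^\delta))$. So $p_z$ has argument $k|x|^2/(4L)+o(1)$.
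2. If $|x|^2\ge4(1+\delta)L$, then $g_z=o(\epsilon|x|^{-d-\alpha})$. By (11), $p_z$ is nonzero and has argument $o(1)$.
3. In between, (11) writes $p_z$ as a sum of two nonzero numbers with arguments in $[-o(1),\,k(1+\delta)+o(1)]$.

Suppose $k_0(1+\delta)<\pi$. For small $\epsilon$, the three cases show that (7) has no solution for any $k\le k_0$. Thus $\theta L\ge k_0$.

Suppose instead $k(1-\delta)>\pi$. For small $\epsilon$, the first range contains two points where the values of $p_z$ lie on opposite rays. Thus $\theta L\le k$. Letting $\delta\downarrow0$ proves (c). ∎

### Proof of Lemma 3

First let $d=\alpha=1$, so that $z_0=ir$ with $r>0$. Take $c=0$ and $\nu=(\delta_r+\delta_{-r})/2$. With $s=\sqrt{\eta^2+r^2}$,
$$
p_\eta*\nu(y)=\frac\eta\pi\,\frac{y^2+s^2}{((y-r)^2+\eta^2)((y+r)^2+\eta^2)} .
$$
For $t>0$, the Poisson formula gives
$$
\int p_\eta(y-r)\ln\big((y-x)^2+t^2\big)\,dy=\ln\big((r-x)^2+(\eta+t)^2\big).
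$$
It follows that $-\Phi(\eta)=\ln\frac{8\pi\eta s}{\eta+s}$. The continuation of this function is unbounded as $\eta\to ir$, which settles this case.

In all other cases $\theta<\pi/2$, by Theorem 2(b). So $p_z$ is holomorphic near $z_0$, and (3) holds at $z_0$ by continuity. We choose a pair for which
$$
Q(z,y)=cz+p_z*\nu(y)
$$
has exactly one zero in $y$ when $z=z_0$. We then show that this zero produces a singularity.

*Step 1: choice of the pair.* Write $v(|x|)=\operatorname{Re}(\omega p_{z_0}(x))\ge0$ and $T=\{r\ge0:v(r)=0\}$. Neither $z_0$ nor $z_0^2$ is real. So Lemma 1 shows that at least one of the coefficients $c_k\operatorname{Re}(\omega z_0^k)$, $k=1,2,3$, is nonzero. Hence $T$ is bounded. As $v$ is analytic on $(0,\infty)$, the set $T$ can accumulate only at $0$. Every nonempty subset of $T$ therefore has a largest element.

Call a pair *null* if $cz_0+\int p_{z_0}\,d\nu=0$. Null pairs exist by (7). By (3), a null pair satisfies $|x|\in T$ on the support of $\nu$. Choose a null pair for which $\rho=\max_{\operatorname{supp}\nu}|x|$ is as large as possible. Averaging over the orthogonal group, we may assume that $\nu$ is radial.

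Then $Q(z_0,0)=0$. If $Q(z_0,y)=0$ for some $y\ne0$, translating $\nu$ by $-y$ gives a null pair with radius $\rho+|y|$. This contradicts the choice of $\rho$, so $y=0$ is the only zero.

*Step 2: the zero has finite order in $y$ and is simple in $z$.* We claim that
$$
Q(z_0,y)=B|y|^\ell+O(|y|^{\ell+1})\qquad(y\to0) \tag{12}
$$
for some $B\ne0$ and some integer $\ell\ge2$. If $\rho=0$, this follows from (6).

If $\rho>0$, then $\rho$ is isolated in $T$. Hence $\nu\ge\lambda\sigma$ for some $\lambda>0$, where $\sigma$ is the uniform law on the sphere of radius $\rho$. By (3),
$$
\operatorname{Re}\big(\omega Q(z_0,y)\big)\ge\lambda\int v(|y-x|)\,\sigma(dx).
$$
The right side is real analytic near $0$. It is positive for small $y\ne0$, because $v(\rho+|y|)>0$. So the smooth radial function $Q(z_0,\cdot)$ does not vanish to infinite order, and (12) follows.

Next, $Q(\cdot,0)$ is not identically zero. By (3), it maps a half-disc centered at $z_0$ into a closed half-plane bounded by a line through $0$. This is impossible at a zero of order two or more. Hence $A=\partial_zQ(z_0,0)\ne0$.

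*Step 3: the singularity.* Choose a unit complex number $\zeta$ pointing from $z_0$ into $\Sigma$, such that $B/(A\zeta)\notin(-\infty,0]$. This excludes at most one direction. For $z=z_0+\tau\zeta$ with $\tau>0$,
$$
Q(z,y)=A\zeta\tau+B|y|^\ell+o(\tau+|y|^\ell)\qquad\text{as }(\tau,y)\to0 .
$$
Fix $\delta>0$ so small that $|Q|\ge C^{-1}(\tau+|y|^\ell)$ for $\tau,|y|\le\delta$.

The part of $\Phi$ coming from $|y|\ge\delta$ is holomorphic near $z_0$. To see this, note that $Q/(c+w)$ is jointly continuous up to $y=\infty$, where it is a positive multiple of $z$. At $z=z_0$ and $|y|\ge\delta$ it is nonzero, with argument in $[a,b]\subset(-\pi,\pi)$. It therefore stays in a compact subset of $\mathbb C\setminus(-\infty,0]$ for $z$ in a full neighborhood of $z_0$. On that neighborhood the integrand is holomorphic and is $O(w(y)\ln(2+|y|))$. The integral of $\psi(cz)$ over $|y|<\delta$ is also holomorphic near $z_0$.

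For the remaining part, fix an integer $n>2+d/\ell$. On $|y|<\delta$, the chain rule gives
$$
\partial_z^n\psi(Q)=(-1)^n(n-2)!\,(\partial_zQ)^nQ^{1-n}+O(|Q|^{2-n}).
$$
Substitute $y=\tau^{1/\ell}u$ and let $\tau\downarrow0$. By dominated convergence,
$$
\tau^{n-1-d/\ell}\int_{|y|<\delta}\partial_z^n\psi(Q)\,dy\ \longrightarrow\ (-1)^n(n-2)!\,A^n\int_{\mathbb R^d}(A\zeta+B|u|^\ell)^{1-n}\,du .
$$
By scaling and analytic continuation in $B/(A\zeta)$, the last integral equals
$$
(A\zeta)^{1-n}\Big(\frac B{A\zeta}\Big)^{-d/\ell}\int_{\mathbb R^d}(1+|u|^\ell)^{1-n}\,du\ne0 .
$$
Thus $\Phi^{(n)}(z_0+\tau\zeta)$ is unbounded as $\tau\downarrow0$, and $\Phi$ does not continue across $z_0$. ∎

### Proof of Lemma 4

Put $\beta=\alpha/(16d)<1/2$ and $P=p_z*\nu(y)$. By Lemma 2, the numbers $P$, $W_R$ and $cz$ lie in $\mathcal C_z$, and $|P|\asymp w(y)$.

For $|y|\le R^\beta$, expansion (1) gives $W_R=cz+O(R^{-\alpha/4})$. Since $\psi'=1+\ln$, the function $\psi$ is Hölder continuous of order $1/2$ on bounded parts of the convex cones $\mathcal C_z$. So the integrands of $\Phi_R$ and $\Phi$ differ by $O(R^{-\alpha/8})$. This range contributes $O(R^{\beta d-\alpha/8})=O(R^{-\alpha/16})$.

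For $|y|>R^\beta$, let $W$ denote either $W_R$ or $cz$. Then
$$
\psi(W+P)-\psi(W)=P\int_0^1\big(1+\ln(W+sP)\big)\,ds .
$$
The opening of $\mathcal C_z$ is bounded away from $\pi$, so
$$
C^{-1}s\,w(y)\le|W+sP|\le CR^{d+\alpha}\le C|y|^{(d+\alpha)/\beta}.
$$
Both integrands are therefore $O(w(y)\ln|y|)$, uniformly for large $R$. This range contributes $O(R^{-\alpha\beta}\ln R)$. Since $\gamma=\alpha\beta/2\le\alpha/16$, the lemma follows. ∎

### Proof of Theorem 3

We combine Baire's theorem with the classical three-circles argument for overconvergence. Consider the countably many open discs $D$ with center $z_0=te^{i\theta}$ and radius $3r$, where $t$ and $r$ are positive rationals with $3r<t\sin\theta$. Each set $D\cap\Sigma$ is a half-disc. For an integer $m\ge1$, let $F_{D,m}$ be the set of $\mu\in\mathcal P_1$ for which $J_\mu$ continues holomorphically from $D\cap\Sigma$ to $D$ with modulus at most $m$.

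*Each $F_{D,m}$ is closed.* Let $\mu_k\to\mu$ in $\mathcal P_1$. By (8) and dominated convergence, the inner integrals in (9) converge pointwise in $x$ and are uniformly bounded. Since $\mu_k\to\mu$ in total variation, $G_{\mu_k}\to G_\mu$ pointwise on $\Sigma$. These functions are locally uniformly bounded, so $J_{\mu_k}\to J_\mu$. Montel's theorem on $D$ now gives closedness.

*Each $F_{D,m}$ has empty interior.* Suppose not. Compactly supported laws are dense, so $F_{D,m}$ contains a neighborhood of such a law $\mu_0$. Take the pair $(c,\nu)$ that Lemma 3 provides for $z_0$. Let $\nu_R$ be $\nu$ translated by $Re_1$, and let $\|\nu\|$ be its mass. With the notation of Lemma 4, set
$$
\mu_R=\frac{M_R\mu_0+\nu_R}{M_R+\|\nu\|}.
$$
The distance from $\mu_R$ to $\mu_0$ is $O(R/M_R)$, which tends to $0$. Hence $\mu_R\in F_{D,m}$ for large $R$.

For a probability density $q$ and $M>0$, we have $\int\psi(Mq)=M\ln M-Mh(q)$. Theorem 1 thus gives
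$$
\Phi_R'=M_RJ_{\mu_0}-(M_R+\|\nu\|)J_{\mu_R}
$$
on the positive axis, and therefore on $\Sigma$. So $\Phi_R'$ continues to $D$ with modulus at most $CR^{d+\alpha}$.

Let $z_1$ lie at distance $r$ from $z_0$ along the inner normal to $\partial\Sigma$. Put $f_k=\Phi'_{2^{k+1}}-\Phi'_{2^k}$ for large $k$. The open disc $|z-z_1|<r$ lies in $\Sigma$. For each $r_1<r$, Lemma 4 and Cauchy's estimate give
$$
|f_k|\le C(r_1)\,2^{-\gamma k}\qquad\text{on }|z-z_1|\le r_1 .
$$
The bound on $D$ gives
$$
|f_k|\le C\,2^{(d+\alpha)k}\qquad\text{on }|z-z_1|\le 3r/2 .
$$
For $r<r_2<3r/2$, Hadamard's three-circles theorem then yields, on $|z-z_1|\le r_2$,
$$
|f_k|\le C\,2^{k[\lambda(d+\alpha)-(1-\lambda)\gamma]},\qquad \lambda=\frac{\ln(r_2/r_1)}{\ln(3r/(2r_1))}.
$$
The exponent $\gamma$ does not depend on $r_1$. We may therefore take $r_1$ and $r_2$ so close to $r$ that the bracket is negative. Then $\sum f_k$ converges uniformly on a disc with $z_0$ in its interior. Since $\Phi'_{2^k}\to\Phi'$ on $\Sigma$, the function $\Phi'$ continues across $z_0$, and so does $\Phi$. This contradicts Lemma 3.

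By Baire's theorem, the complement of $\bigcup_{D,m}F_{D,m}$ is a dense $G_\delta$. For $\mu$ in this set, $J_\mu$ continues across no point of the ray $\arg z=\theta$. The other ray follows by conjugation. The origin follows because the set of singular boundary points is closed.

Laws in $\mathcal P_1$ satisfy $H(\lfloor X\rfloor)<\infty$, so the entropy is a primitive of $J_\mu$ and has the same singular points. Finally, the distance from $\eta>0$ to $\partial\Sigma$ is $\eta\sin\theta$, which gives the radius of convergence. ∎
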